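# Predictability, complexity and polynomial filters

Claude

*Autonomous unpublished manuscript*

---

Bialek, Nemenman and Tishby proposed to measure the complexity of a time series by the divergent part of its predictive information $I(N)$. Their argument uses the premise that this part is unchanged when nearby samples are mixed. We determine how badly the premise can fail for continuous signals and polynomial filters of finite window. The filter $y_t=x_t^2+x_tx_{t+1}+x_{t+1}^2$ turns uniform white noise, without losing any information, into a series with $I(N)\sim c\sqrt N$, $c>0$. Conversely, suppose that the input samples are independent given an unknown distribution, which obeys mild regularity conditions. Then no polynomial filter with algebraically independent outputs can add more than $O(\sqrt N)$ to the predictive information, whatever its window, degree or dimension. This ceiling fails for infinitely differentiable filters. It also fails for dependent inputs: the same quadratic filter can turn fewer than five bits of predictive information into a divergence faster than any prescribed sublinear function.

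**Contents.** 1. Introduction. 2. A power law from white noise. 3. Groundwork. 4. Filtering and predictability. 5. Predictive information as an invariant. 6. Discussion. 7. References.

## 1 Introduction

We seldom observe a signal except through an instrument that mixes its values at nearby times. A measure of complexity should therefore come with some guarantee about how much of the measured complexity is due to the instrument.

Bialek, Nemenman and Tishby (2001), hereafter BNT, studied the predictive information $I(N)$, the mutual information between $N$ consecutive samples and the entire future. They distinguished series in which it stays bounded, grows logarithmically, or grows as a power. They associated the last two behaviors with the learning of finitely and infinitely many parameters. In their Section 5.3 they argued that the divergent part of $I(N)$ is the only acceptable measure of complexity. One step asserts that, for a signal of finite dimension, this part is invariant under transformations acting within a finite window of time.

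Classical results on Gaussian processes show that a linear filter can contribute a logarithm (Section 5.1). That leaves room for an attractive repair: perhaps the power law class, at least, is safe from local transformations that lose no information. We show that *a lossless filter acting on two neighboring samples can move white noise into the power law class*. The exponent is $1/2$, the same one that BNT obtained for learning a continuous density and that Hilberg (1990) proposed for English. In BNT's density learning problem, such a filter can add any desired positive multiple of $\sqrt N$ (Theorem 1).

Our main result is that this is the worst case. *For regular problems of learning a distribution from independent samples, a nondegenerate polynomial filter adds at most a constant times $\sqrt N$* (Theorem 2). Nondegenerate means only that the outputs obey no polynomial identity, without which they would have no joint density. The filter may have critical points, and it may fold the input space many times over. Thus in this setting an exponent of $1/2$ or more cannot be raised, while any smaller exponent is at risk. Finally, *no such ceiling holds if we admit all smooth filters, or all inputs of bounded predictive information* (Theorem 3).

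These results concern continuous signals observed with unlimited precision, and the inverses of our lossless filters are not required to be local. We return to both points in Section 5.2. We begin with an example that can be solved exactly.

## 2 A power law from white noise

Logarithms are natural, $\langle\cdots\rangle$ denotes expectation, and $h$ denotes differential entropy. For a stationary series $y$, put $S_y(N)=h(y_1,\dots,y_N)$ and $\mathcal S_0=\lim S_y(N)/N$. When these are finite, the increments of $S_y$ decrease to $\mathcal S_0$, and the predictive information is

$$
I_y(N)=\lim_{N'\to\infty}\,[S_y(N)+S_y(N')-S_y(N+N')]=S_y(N)-N\mathcal S_0. \tag{1}
$$

Let $u_t$ be uniform on $(0,1)$ and $\xi_t$ standard Gaussian, all independent. Choose a positive function $g$ with integrable logarithm, and record

$$
y_t=\big(u_t,\ g(u_t)\,\xi_t+g(1-u_t)\,\xi_{t+1}\big). \tag{2}
$$

Given the $u_t$, the second components of $y_1,\dots,y_N$ are Gaussian with covariance $BB^{\mathsf T}$, where $B$ is an $N\times(N+1)$ bidiagonal matrix. The Cauchy–Binet formula gives

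$$
\det BB^{\mathsf T}=\prod_{t=1}^N g(1-u_t)^2\ \sum_{j=0}^N e^{2W_j},
\qquad
W_j=\sum_{t=1}^j\ln\frac{g(u_t)}{g(1-u_t)} .
$$

The product contributes an exactly extensive entropy. The random walk $W_j$ has symmetric integrable steps, so $\langle\max_{j\le N}W_j\rangle=o(N)$ and the sum contributes a subextensive one. Hence

$$
I_y(N)=\frac12\Big\langle\ln\sum_{j=0}^Ne^{2W_j}\Big\rangle
=\Big\langle\max_{0\le j\le N}W_j\Big\rangle+O(\ln N). \tag{3}
$$

For $g=1$ this is $\frac12\ln(N+1)$. For $g(u)=u$, which amounts to interpolating linearly between neighbors at a recorded random point, the steps have variance $\pi^2/3$. The mean maximum of a centered walk with step variance $\sigma^2$ is asymptotic to $\sigma\sqrt{2N/\pi}$, so

$$
I_y(N)\sim\sqrt{2\pi N/3}.
$$

There is no parameter to learn here, and the outputs before and after any single sample are independent. We want to know whether this behavior needs the side information $u_t$, and whether a more elaborate polynomial could produce a larger exponent.

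## 3 Groundwork

A *polynomial filter*, or finite Volterra series, is a map

$$
y_t=f(x_t,x_{t+1},\dots,x_{t+r}),\qquad x_t\in\mathbb R^d,\quad y_t\in\mathbb R^m,\quad r\ge1,
$$

with $f$ polynomial. It is *nondegenerate* if the scalar components of $y_1,y_2,\dots$ are algebraically independent. By the Jacobian criterion, this means that any finite number of them have linearly independent gradients almost everywhere. For a degenerate filter some block of outputs lies on a set of measure zero, and Eq. (1) does not apply.

Write $\|Z\|_4=\langle Z^4\rangle^{1/4}$. Bounding a maximum of fourth powers by their sum gives an inequality that we use repeatedly:

$$
\Big\langle\max_{i\le n}|Z_i|\Big\rangle\le n^{1/4}\max_{i\le n}\|Z_i\|_4 . \tag{4}
$$

For $\kappa\ge1$, call a density $Q$ on $\mathbb R^d$ *$\kappa$-regular* if

1. $Q\le e^\kappa$;
2. $\|\ln(1+|x|)\|_4\le\kappa$ when $x$ is drawn from $Q$;
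3. $Q$ is a countable mixture of uniform densities on axis-parallel cubes, whose random side $\delta\le1$ satisfies $\|\ln\delta\|_4\le\kappa$.

In a *regular learning problem*, a parameter $\alpha$ of any dimension is drawn once. The $x_t$, $t\in\mathbb Z$, are then drawn independently from a $\kappa(\alpha)$-regular density $Q(x|\alpha)$, where $\langle\kappa\rangle<\infty$. White noise is the case of a fixed $\alpha$.

The third condition is weak. Let $Q_j$ be the function equal, on each open dyadic cube of side $2^{-j}$, to the infimum of $Q$ on that cube, and let $Q_{-1}=0$. If $\int Q_j\to1$, then $Q=\sum_{j\ge0}(Q_j-Q_{j-1})$ is a mixture of cubes with $\Pr(\delta<2^{-j})=1-\int Q_j$. For Gaussian densities, and for the pair $(u_t,\xi_t)$ above, this is $O(2^{-j})$.

Similarly, if $Q=e^{-\phi}$ on $(0,1)$ and $|\phi(x)-\phi(x')|\le\Lambda|x-x'|^{1/3}$, then $Q\le e^\Lambda$ and $1-\int Q_j\le\Lambda2^{-j/3}$, so that $\kappa=O(1+\Lambda)$. In the nonparametric example of BNT (their Section 4.6, on the unit interval), $\phi$ is a Brownian path plus a normalizing constant, and $\langle\Lambda\rangle<\infty$. That example is therefore regular.

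Every variable whose entropy we take has $\langle\ln(1+|z|)\rangle<\infty$. Comparison with a Cauchy density bounds its entropy from above, so the chain rule holds and conditioning cannot increase entropy. In particular, a regular learning problem has $I(\alpha;x_1)=O(\langle\kappa\rangle)$. It also obeys the familiar identity

$$
I_x(N)=I(\alpha;x_1,\dots,x_N). \tag{5}
$$

Indeed, $S_x(N)$ is $Nh(x_1|\alpha)$ plus the right side. The increments of the right side are $I(\alpha;x_0)-I(x_1,\dots,x_N;x_0)$, and they tend to zero because an infinite sample determines $Q(\cdot|\alpha)$.

We need two facts about polynomials. Let $[p]$ be the largest absolute value of a coefficient of $p$. Constants $C$ may change from line to line. They depend only on the filter or on the data indicated, and never on the input density.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be independent with $\kappa$-regular densities. Let $p$ be a nonzero polynomial of degree at most $D$ in each $x_i$. Then*

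$$
\big\|\ln|p|-\ln[p]\big\|_4\le C(d,D,n)\,\kappa, \tag{6}
$$

$$
\big\|\ln|p|-\langle\ln|p|\rangle\big\|_4\le C(d,D)\,\kappa\sqrt n . \tag{7}
$$

*Proof.* For Eq. (6) we use only the first two regularity conditions, so we may merge the variables and take $n=1$. Normalize $[p]=1$. The bound $|p(x)|\le C(1+|x|)^D$ controls the positive part of $\ln|p|$.

For the negative part we use the inequality of Brudnyi and Ganzburg (1973). For a measurable subset $E$ of a convex body $K\subset\mathbb R^d$,

$$
\sup_K|p|\le\big(4d\,{\rm vol}\,K/{\rm vol}\,E\big)^D\sup_E|p| .
$$

Take $K=[-R,R]^d$ with $R=e^{s/(2dD)}$ and $s\ge0$. Since $\sup_K|p|\ge1/C$, the set where $|p|\le e^{-s}$ meets $K$ in volume at most $Ce^{-s/(2D)}$. Thus

$$
\Pr\big(|p|\le e^{-s}\big)\le\Pr\big(2dD\ln(1+|x|)>s\big)+\min\big(1,Ce^{\kappa-s/(2D)}\big).
$$

Integrating against $4s^3ds$ proves Eq. (6).

For Eq. (7), reveal the $x_i$ one at a time, and let $d_i$ be the resulting martingale differences of $\ln|p|$. For almost all values of the other variables, $p$ is a nonzero polynomial in $x_i$. So Eq. (6) with $n=1$ and Jensen's inequality give $\|d_i\|_4\le C\kappa$. The inequality $\|\sum d_i\|_4\le C(\sum\|d_i\|_4^2)^{1/2}$ of Burkholder (1973) finishes the proof. ∎

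The second fact says that one polynomial cannot be predicted from others much better than their linearizations suggest. A polynomial map in $n$ variables can have exponentially many preimages, so counting preimages would cost an error of order $n$. We need a much smaller error.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be independent with $\kappa$-regular densities. Let $z_1,\dots,z_M$ be algebraically independent polynomials in them, of degree at most $k$. Let $\Delta(x)$ be the distance from $\nabla z_M$ to the span of $\nabla z_1,\dots,\nabla z_{M-1}$. Then*

$$
h(z_M|z_1,\dots,z_{M-1})\ge\langle\ln\Delta\rangle-C(d,k)\,\kappa\,n^{1/4}. \tag{8}
$$

*Proof.* First let $x$ be uniform on the unit cube of dimension $n'=nd$. Let $\mathsf J$ be the Jacobian matrix of $z=(z_1,\dots,z_M)$, let $G=\mathsf J\mathsf J^{\mathsf T}$, and let $e_M$ be the last coordinate vector. The vector field

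$$
v=\mathsf J^{\mathsf T}G^{-1}e_M
$$

satisfies $\mathsf Jv=e_M$ and $|v|=1/\Delta$. It moves $z_M$ while holding the other outputs fixed. Each $v_i$, and also $|v|^2$, is a ratio of polynomials of degree at most $D=2n'k$. Define the integer $K=\lceil\ln|v|\rceil$, and fix $j$ with $\Pr(K=j)>0$.

Consider a line parallel to the $i$th axis on which $\det G\not\equiv0$; almost every such line qualifies. Cut it at the zeros of $\det G$ and at the isolated solutions of $|v|^2=e^{2j}$, $|v|^2=e^{2j-2}$ and $\partial_iv_i=0$. This leaves at most $5D+1$ pieces. On each piece, $v_i\mathbf 1_{K=j}$ is monotone and bounded in absolute value by $e^j$. Integrating by parts on each piece, we find for every bounded $C^1$ function $\psi$ on $\mathbb R^M$ that

$$
\Big|\int_{K=j}(\partial_M\psi)(z)\,dx\Big|
=\Big|\sum_i\int_{K=j}v_i\,\partial_i(\psi\circ z)\,dx\Big|
\le24\,n'De^j\sup|\psi| .
$$

Let $p_j(u,s)$ be the density of $u=(z_1,\dots,z_{M-1})$ and $s=z_M$ given $K=j$. It exists because $\mathsf J$ has full rank almost everywhere. Put $B_j=24n'De^j/\Pr(K=j)$.

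By the last inequality, every mollification $\tilde p$ of $p_j$ has $\int|\partial_s\tilde p|\,du\,ds\le B_j$, and therefore $\int\sup_s\tilde p\,du\le B_j$. Take a sequence of mollifications converging almost everywhere. Fatou's lemma gives $\int\operatorname{ess\,sup}_sp_j\,du\le B_j$. With $p_j(u)$ denoting the marginal, Jensen's inequality now yields

$$
-h(s|u,K=j)\le\int p_j(u)\ln\frac{\operatorname{ess\,sup}_sp_j(u,s)}{p_j(u)}\,du\le\ln B_j .
$$

Averaging over $j$, and writing $H$ for discrete entropy,

$$
-h(s|u)\le-h(s|u,K)\le\ln(24n'D)+1-\langle\ln\Delta\rangle+H(K).
$$

It remains to bound $H(K)$. For $t$ uniform on $(0,1)$, the variance of $\ln|t-\zeta|$ is bounded uniformly over complex $\zeta$. Factoring numerator and denominator, we see that $\ln|v|$ has variance at most $CD^2$ along almost every coordinate line. The variance of a function of independent variables is at most the sum of its mean variances in each one (Efron and Stein 1981), so ${\rm Var}\,K\le Cn'D^2$. An integer variable has $H(K)\le\frac12\ln[2\pi e({\rm Var}\,K+\frac1{12})]$ (Cover and Thomas 1991). This proves Eq. (8) for the unit cube, with the smaller error $C\ln(2n)$.

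In general, condition on the cubes from which the $x_i$ are drawn, which can only lower the entropy. Rescaling them to unit cubes replaces $\Delta$ by a quantity at least $\Delta\min_i\delta_i$. By Eq. (4), this costs at most $\kappa n^{1/4}$ on average. ∎

## 4 Filtering and predictability

### 4.1 Averaging two neighbors

We first remove the side information from the example of Section 2. An *averaging filter* is a map $y_t=f(x_t,x_{t+1})$ of scalar signals, where $f$ is a symmetric polynomial whose partial derivatives $f_1,f_2$ are positive on $(0,1)^2$. Define

$$
\ell(x,x')=\ln\frac{f_1(x,x')}{f_2(x,x')},\qquad
\Omega(a,b,c)=\ell(a,b)+\ell(b,c)+\ell(c,a).
$$

Let $\sigma_\alpha^2$ be one third of the mean of $\Omega^2$ when $a,b,c$ are drawn independently from $Q(\cdot|\alpha)$. We call a filter *lossless* for a given input if the two-sided sequence $y$ determines the sequence $x$ almost surely.

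**Theorem 1.** *For every regular learning problem on $(0,1)$, every averaging filter is lossless, and*

$$
I_y(N)=I_x(N)+\langle\sigma_\alpha\rangle\sqrt{2N/\pi}+o(\sqrt N). \tag{9}
$$

*For $f=x^2+xx'+x'^2$ the coefficient $\langle\sigma_\alpha\rangle$ is always positive. For any fixed problem, it takes every value in $[0,\infty)$ as the averaging filter varies.*

*Proof.* The first step applies to any stationary input on $(0,1)$ whose samples, given some hidden variables, are independent and $\kappa$-regular with $\langle\kappa\rangle<\infty$. We will need this generality in Section 4.4.

Write $Y=(y_1,\dots,y_N)$ and $W_j=\sum_{t=1}^j\ell(x_t,x_{t+1})$. Since $f$ increases in both arguments, $Y$ and any one input $x_k$ determine all of $x_1,\dots,x_{N+1}$. The Jacobian $J_k$ of the map $x\mapsto(x_k,Y)$ satisfies

$$
\ln J_k=\sum_{t<k}\ln f_1(x_t,x_{t+1})+\sum_{t\ge k}\ln f_2(x_t,x_{t+1})
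=\sum_{t=1}^N\ln f_2(x_t,x_{t+1})+W_{k-1}.
$$

In particular the filter is nondegenerate.

Let $k^*$ be the first index that maximizes $J_k$. The map $x\mapsto(k^*,x_{k^*},Y)$ is injective. The entropy of its image, taken with counting measure for $k^*$, is thus $S_x(N+1)+\langle\max_k\ln J_k\rangle$. Since $H(k^*)\le\ln(N+1)$ and $h(x_{k^*})\le0$, subadditivity gives

$$
S_y(N)\ge S_x(N+1)+\big\langle\max_k\ln J_k\big\rangle-\ln(N+1).
$$

In the other direction,

$$
S_y(N)=S_x(N+1)+\langle\ln J_1\rangle-h(x_1|Y).
$$

Condition on the hidden variables and apply Lemma 2 to $h(x_1|Y)$. The Cauchy–Binet formula gives $\Delta^2=J_1^2/\sum_kJ_k^2$, so

$$
S_y(N)\le S_x(N+1)+\big\langle\max_k\ln J_k\big\rangle+O(N^{1/4}).
$$

The increments of $S_x$ lie in $[-\langle\kappa\rangle,0]$. Subtracting extensive terms, we obtain

$$
I_y(N)=I_x(N)+\Big\langle\max_{0\le j\le N}W_j\Big\rangle+O(N^{1/4}), \tag{10}
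$$

provided that the mean maximum is $o(N)$.

Now take a learning problem and fix $\alpha$. The function $\ell$ is antisymmetric, and $\|\ell\|_4\le C\kappa$ by Eq. (6). Put

$$
\bar\ell(x)=\int\ell(x,x')Q(x'|\alpha)\,dx',\qquad
\ell_0(x,x')=\ell(x,x')-\bar\ell(x)+\bar\ell(x').
$$

Then $\ell_0$ has mean zero in each argument separately. Replacing $\ell$ by $\ell_0$ does not change $\Omega$, and it makes the three terms orthogonal. Hence $\langle\ell_0^2\rangle=\sigma_\alpha^2$.

The sums $\sum_{t\le j}\ell_0(x_t,x_{t+1})$ form a martingale with stationary, ergodic, square integrable differences. After diffusive rescaling, such a martingale converges in law to Brownian motion (Billingsley 1968, Theorem 23.1). Doob's inequality bounds the root mean square of its maximum by $2\sigma_\alpha\sqrt N$, so the mean of the rescaled maximum converges too. The martingale differs from $W_j$ by $\bar\ell(x_1)-\bar\ell(x_{j+1})$, which by Eq. (4) changes the mean maximum by at most $C\kappa N^{1/4}$.

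Thus, given $\alpha$, the ratio $\langle\max_jW_j\rangle/\sqrt N$ tends to $\sigma_\alpha\sqrt{2/\pi}$ and is bounded by $C\kappa(\alpha)$. Dominated convergence and Eq. (10) prove Eq. (9).

To prove losslessness, draw two inputs $x,x'$ independently given the entire output. The pair is stationary. Since $f(x_t,x_{t+1})=f(x'_t,x'_{t+1})$, the differences $x_t-x'_t$ either all vanish or alternate in sign. Therefore

$$
N\langle|x_1-x_1'|\rangle=\Big\langle\Big|\sum_{t=1}^N(-1)^t(x_t-x'_t)\Big|\Big\rangle
\le2\Big\langle\Big|\sum_{t=1}^N(-1)^tx_t\Big|\Big\rangle=o(N), \tag{11}
$$

and $x=x'$ almost surely.

For the quadratic filter, $\ell(x,x')=\ln[(2x+x')/(x+2x')]$. The identity

$$
(2a+b)(2b+c)(2c+a)-(a+2b)(b+2c)(c+2a)=-2(a-b)(b-c)(c-a) \tag{12}
$$

shows that $\Omega\ne0$ at any three distinct points. So $\sigma_\alpha>0$ for every $\alpha$.

Finally, consider $f^{(k)}=\sum_{i=0}^kx^ix'^{\,k-i}$. With $u=x'/x$, its ratio of derivatives is

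$$
\frac{\sum_{j=0}^{k-1}(k-j)u^j}{\sum_{j=0}^{k-1}(j+1)u^j}.
$$

This lies in $[1/k,k]$, and for $u<1$ it is asymptotic to $k(1-u)$ as $k\to\infty$. Hence $|\Omega|/\ln k\to1$ at distinct points, and $\langle\sigma_\alpha\rangle\to\infty$ by Fatou's lemma. Along the family $(1-s)(x+x')+sf^{(k)}$, $0\le s\le1$, we have $|\ell|\le\ln k$. So $\langle\sigma_\alpha\rangle$ is continuous in $s$, and it vanishes at $s=0$. Every nonnegative value is attained. ∎

### 4.2 Controlling products of matrices

For a longer window, the random walk is replaced by a product of random matrices. These matrices may be singular and may have common invariant subspaces. The second possibility is essential, since the sum in Eq. (3) is an entry of a product of triangular matrices. We therefore need a rate of convergence that assumes neither invertibility nor irreducibility. Below, $\|\cdot\|$ is the Frobenius norm.

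**Lemma 3.** *Let $A(x)$ be a real square matrix with entries polynomial in $x\in\mathbb R^d$, such that no product $A(x_1)\cdots A(x_n)$ vanishes identically. Let the $x_t$ be independent with a common $\kappa$-regular density, and put $\Gamma_n=\langle\ln\|A(x_1)\cdots A(x_n)\|\rangle$. Then there is a number $\gamma$ such that*

$$
|\gamma|\le C\kappa,\qquad|\Gamma_n-\gamma n|\le C\kappa\sqrt n\quad\text{for all }n\ge1, \tag{13}
$$

*where $C$ depends only on $A$.*

*Proof.* The squared norm of a product is a polynomial of bounded degree in each $x_t$, so Lemma 1 applies to it. In particular $|\Gamma_1|\le C\kappa$. The sequence $\Gamma_n$ is subadditive, so $\Gamma_n/n$ tends to its infimum $\gamma\ge-\infty$.

*The irreducible case.* Assume only that $A\not\equiv0$ and that the matrices $A(x)$ have no nontrivial common invariant subspace. The algebra they generate together with the identity is spanned by products of length at most some $k$. Applied to any nonzero vector, this algebra gives the whole space. So for nonzero matrices $M,M'$, at least one of the polynomials

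$$
q_j(z_1,\dots,z_j)=\|MA(z_1)\cdots A(z_j)M'\|^2,\qquad0\le j\le k,
$$

is nonzero. By homogeneity and compactness,

$$
\max_{j\le k}\,[q_j]\ge C^{-1}\|M\|^2\|M'\|^2 . \tag{14}
$$

In particular there are nonzero products of arbitrarily large length, and hence of every length.

Now take $M,M'$ to be independent random products of length $n$, and let the $z_i$ be fresh samples. Then $Z_j=\frac12\ln q_j$ has mean $\Gamma_{2n+j}$. Conditioning on $M,M'$ and using Eqs. (6) and (14), we get

$$
\big\langle\max_jZ_j\big\rangle\ge2\Gamma_n-C\kappa .
$$

On the other hand, Eq. (7) and subadditivity give

$$
\big\langle\max_jZ_j\big\rangle\le\max_j\Gamma_{2n+j}+C\kappa\sqrt n\le\Gamma_{2n}+C\kappa\sqrt n .
$$

Thus $\Gamma_n/n\le\Gamma_{2n}/(2n)+C\kappa/\sqrt n$. Iterating along $n,2n,4n,\dots$ yields $\Gamma_n/n\le\gamma+C\kappa/\sqrt n$. The case $n=1$ bounds $\gamma$ from below, and Eq. (13) follows.

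We also need a version that is uniform over subintervals. For an interval $E\subset\{1,\dots,n\}$, let

$$
R_E=\max\Big(0,\ \ln\Big\|\prod_{t\in E}A(x_t)\Big\|-\gamma|E|\Big).
$$

By Eqs. (7) and (13), $\|R_E\|_4\le C\kappa\sqrt{|E|}$. The quantity $R_E$ is subadditive when adjacent intervals are joined. Every interval is a disjoint union of dyadic intervals, with at most two of each length. So Eq. (4) gives

$$
\big\langle\max_ER_E\big\rangle\le C\kappa\sum_{2^i\le n}(n/2^i)^{1/4}\,2^{i/2}\le C\kappa\sqrt n. \tag{15}
$$

*The general case.* A fixed change of basis, which alters $\Gamma_n$ by at most $C$, makes all the $A(x)$ block upper triangular. We can arrange that each of the $s$ diagonal blocks is either irreducible in the sense above or identically zero. They are not all zero, since long products would then vanish. Let $\gamma^*$ be the largest growth rate among the nonzero diagonal blocks. Then $|\gamma^*|\le C\kappa$ and, in the new basis, $\Gamma_n\ge\gamma^*n$.

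Expand a product of length $n$ over nondecreasing paths of block indices. There are at most $(n+2)^s$ paths. Each contributes at most one run of consecutive factors from each diagonal block, together with fewer than $s$ off-diagonal factors. Paths with a nonempty run in a zero block contribute nothing. Writing $R_E^{(i)}$ for $R_E$ in the $i$th nonzero block, we obtain

$$
\ln\|A(x_1)\cdots A(x_n)\|\le\gamma^*n+s|\gamma^*|+\sum_i\max_ER_E^{(i)}+s\max_{t\le n}\ln\big(1+\|A(x_t)\|\big)+s\ln(n+2).
$$

By Eqs. (4) and (15), the mean of the right side is at most $\gamma^*n+C\kappa\sqrt n$. ∎

### 4.3 Filtering with any polynomial

**Theorem 2.** *Let $f$ be a nondegenerate polynomial filter. There is a constant $C_f$ such that, for every regular learning problem, the output has finite block entropies and a finite entropy rate, and*

$$
I_y(N)\le I_x(N)+C_f\,\langle\kappa\rangle\sqrt N\qquad\text{for all }N\ge1. \tag{16}
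$$

*In particular, regular white noise gives $I_y(N)=O(\sqrt N)$.*

*Proof.* We express the volume element of the filter as a matrix product, use it to bound the entropy at fixed $\alpha$, and then average over $\alpha$.

*The volume element.* Regard $w=(x_1,\dots,x_n)$ as a word with letters in $\mathbb R^d$. For $n>r$, let $G(w)$ be the Gram matrix of the gradients of all components of $y_1,\dots,y_{n-r}$, and put $P(w)=\det G(w)$. For $n\le r$, put $P(w)=1$.

By nondegeneracy, $P$ is a nonzero polynomial at each length. Entries of $G$ that connect times more than $r$ apart vanish. Each letter affects a bounded number of rows and columns, so every minor of $G$ has bounded degree in each letter.

We claim that the functions $w'\mapsto P(ww')$, as $w$ ranges over all words, span a space $V$ of finite dimension. Suppose first that $n=|w|$ and $|w'|$ are both at least $2r$. Apply the Laplace expansion to $\det G(ww')$ along the rows with times $t\le n$. In a nonzero term, these rows must take every column with time at most $n-r$, and no column with time greater than $n+r$. There are therefore at most $\binom{2mr}{mr}$ terms, each a product of two minors:

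- The first minor depends on $w'$ only through its first $2r$ letters.
- The second depends on $w$ only through its last $r$ letters, by a formula that does not involve $n$.

Expand each minor in monomials of these boundary letters. This writes $P(ww')$ as a linear combination of a fixed finite list of functions of $w'$, with coefficients that depend only on $w$. Words $w$ or $w'$ shorter than $2r$ add only finitely many functions to the list, because $P$ has bounded degree in their letters. This proves the claim.

Choose words $a_i$ such that the functions $P(a_i\,\cdot)$ form a basis of $V$. Choose words $b_j$ such that the square matrix $\mathsf H=(P(a_ib_j))$ is invertible. Define matrices $A(w)$ by

$$
P(a_iw\,\cdot)=\sum_kA(w)_{ik}\,P(a_k\,\cdot).
$$

Then $A(ww')=A(w)A(w')$ and $A(w)=(P(a_iwb_j))\,\mathsf H^{-1}$. In particular, $A(x)$ is polynomial in the single letter $x$. Since $P$ itself belongs to $V$, the number $P(w)$ is a fixed linear function of $A(w)$.

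A Gram determinant is at most the Gram determinant of a subset of its vectors times the squared lengths of the others. For $|w|>r$, the gradients entering $P(a_iwb_j)$ are those entering $P(w)$, together with a bounded number that involve only the first or last $r$ letters of $w$. If $\rho$ is the largest norm of these letters, we conclude that

$$
C^{-1}P(w)\le\|A(w)\|\le C(1+\rho)^CP(w).
$$

Fix $\alpha$ and let $L(N)=\frac12\langle\ln P(x_1,\dots,x_{N+r})\rangle$. The matrices $A(x)$ depend only on $f$ and satisfy the hypothesis of Lemma 3. The last display shows that $|2L(N)-\Gamma_{N+r}|\le C\kappa$. Equation (13) therefore gives

$$
L(2N+r)-2L(N)\ge-C\kappa\sqrt N . \tag{17}
$$

*The entropy at fixed $\alpha$.* Write $S(N)$ for the output block entropy at this value of $\alpha$. Comparison with a Cauchy density bounds it from above. Lemma 2, Eq. (6) and the chain rule bound it from below. So $S(N)$ is finite, and $|S(1)|\le C\kappa$.

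Split $y_1,\dots,y_{2N+r}$ into two outer blocks of length $N$ and a middle block of length $r$. The outer blocks depend on disjoint sets of inputs. They are independent and their gradients are mutually orthogonal. Their joint entropy is thus $2S(N)$, and half the mean logarithm of their joint Gram determinant is $2L(N)$.

Add the $mr$ components of the middle block one at a time. Each addition multiplies the Gram determinant by the corresponding $\Delta^2$. By Lemma 2, it changes the entropy by at least $\langle\ln\Delta\rangle-C\kappa N^{1/4}$. Summing these changes and using Eq. (17),

$$
S(2N+r)-2S(N)\ge L(2N+r)-2L(N)-C\kappa N^{1/4}\ge-C\kappa\sqrt N .
$$

Put $N_j=2^j(N+r)-r$, so that $N_0=N$ and $N_{j+1}=2N_j+r$. Iteration gives

$$
S(N)\le2^{-j}S(N_j)+C\kappa\sum_{i<j}2^{-i}\sqrt{N_i}.
$$

By subadditivity, $S(N)/N$ tends to its infimum $\mathcal S_0(\alpha)\le S(1)$. Letting $j\to\infty$,

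$$
S(N)\le(N+r)\,\mathcal S_0(\alpha)+C\kappa\sqrt N .
$$

The case $N=1$ shows that $|\mathcal S_0(\alpha)|\le C\kappa$. Hence

$$
0\le S(N)-N\mathcal S_0(\alpha)\le C\kappa(\alpha)\sqrt N . \tag{18}
$$

*The average over $\alpha$.* We have $S_y(N)=\langle S(N)\rangle+I(\alpha;y_1,\dots,y_N)$. By data processing and Eq. (5), the last term is at most

$$
I_x(N+r)\le I_x(N)+rI(\alpha;x_1)\le I_x(N)+C\langle\kappa\rangle,
$$

which is $o(N)$. The entropy rate of $y$ is therefore $\langle\mathcal S_0(\alpha)\rangle$, and averaging Eq. (18) gives Eq. (16). ∎

Theorem 1 shows that the order $\sqrt N$ in Eq. (16) cannot be lowered for any regular learning problem on $(0,1)$, even among lossless quadratic filters of two samples.

### 4.4 Beyond polynomials and independent samples

One might guess that Theorem 2 needs only a smooth filter and an input of low complexity. Neither relaxation is possible.

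**Theorem 3.**

*(a) For every $\nu\in(\frac12,1)$ there is an infinitely differentiable filter of two samples which, applied to regular white noise in $\mathbb R^2$, gives $I_y(N)$ between two positive multiples of $N^\nu$ for large $N$.*

*(b) For every positive function $\varphi(N)=o(N)$ there is a stationary input on $(0,1)$, with $I_x(N)\le\ln24$ for all $N$, for which the filter $y_t=x_t^2+x_tx_{t+1}+x_{t+1}^2$ is lossless, the output has a finite entropy rate, and $I_y(N)/\varphi(N)\to\infty$.*

*Proof of (a).* In Eq. (2) take $g(u)=\exp(-u^{-\nu})$ for $u>0$, and $g(u)=0$ otherwise. This function is infinitely differentiable, and its logarithm is integrable on $(0,1)$. The steps of $W$ are symmetric, and they exceed $s$ with probability asymptotic to $s^{-1/\nu}$.

Steps smaller than $N^\nu$ in absolute value have total variance $O(N^{2\nu})$. The remaining steps have total absolute mean $O(N^\nu)$. Doob's inequality then gives $\langle\max_jW_j\rangle=O(N^\nu)$.

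Conversely, the largest absolute step has mean at least a constant times $N^\nu$, and it is at most $2\max_j|W_j|$. By symmetry, $\langle\max_j|W_j|\rangle\le2\langle\max_jW_j\rangle$. Equation (3) completes the proof.

*Proof of (b).* A hidden state $s_t\in\mathbb Z/3\mathbb Z$ moves according to $s_{t+1}=s_t+\epsilon_t$. The direction $\epsilon_t=\pm1$ reverses with probability $p$ at each step. For $0<p<1$ this chain of six states is irreducible and aperiodic, and we run it in its uniform stationary distribution. Given the hidden path, the $x_t$ are independent and uniform on $(s_t/3,(s_t+1)/3)$, with $s_t\in\{0,1,2\}$.

The rate $p$ is drawn once, and equals $p_j$ with probability $2^{-j}$ for $j\ge1$. Past and future are independent given $(p,s_0,\epsilon_0)$. So, whatever the values $p_j$,

$$
I_x(N)\le H(p)+\ln6\le\ln24 .
$$

Given $p$, the correlations of $x_t$ decay to zero. Equation (11) then holds by bounded convergence, and the filter is lossless.

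By Eq. (12), $\Omega(a,b,c)<0$ whenever $a<b<c$. The mean of $\ell(x_t,x_{t+1})$ is therefore some $\omega>0$ when $\epsilon_t=-1$, and $-\omega$ when $\epsilon_t=1$. Given $p$, the steps of $W$ are bounded, ergodic and centered. Hence $\langle\max_jW_j\rangle=o(N)$, and the first step of Section 4.1 gives a finite entropy rate and Eq. (10).

The maximum of $W$ is nonnegative and at least $W_N$. Keeping only the event $\epsilon_1=\dots=\epsilon_N=-1$, we find

$$
\Big\langle\max_{0\le i\le N}W_i\Big\rangle\ge\frac{\omega N}2\big\langle(1-p)^{N-1}\big\rangle .
$$

Choose increasing positive integers $N_j$ such that $\varphi(N)+\sqrt N\le4^{-j}N$ for all $N\ge N_j$, and set $p_j=1/(2N_{j+1})$. For $N_j\le N<N_{j+1}$, the right side is at least

$$
\frac\omega4\,2^{-j}N\ \ge\ \frac\omega4\,2^j\big(\varphi(N)+\sqrt N\big).
$$

Together with Eq. (10), this gives $I_y(N)/\varphi(N)\to\infty$. ∎

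## 5 Predictive information as an invariant

### 5.1 Earlier work on filters and power laws

For a linear filter of scalar Gaussian white noise, the block entropy is given by a Toeplitz determinant. If the transfer polynomial has zeros of orders $k_j$ on the unit circle, the asymptotics conjectured by Fisher and Hartwig (1968) and proved in this case by Widom (1973) give $I(N)=\frac12\sum_jk_j^2\ln N+O(1)$. A logarithmic failure of invariance is thus implicit in classical work. Derpich, Müller and Østergaard (2015) studied how initial conditions affect the entropy gain of linear filters for more general inputs, at the level of the extensive term. We know of no earlier bound on the subextensive term for general polynomial filters.

Rigorous examples of power law growth include the Santa Fe processes and the hidden Markov processes of Dębowski (2012, 2014). They draw on infinitely many persistent facts or hidden states. In our filtered white noise, all dependence ends after one step.

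The mechanism in Section 2 has a long history in another setting. The matrix $BB^{\mathsf T}$ describes a disordered chain of the kind introduced by Dyson (1953). Kotowski and Virág (2017) analyzed such chains through the same walk of logarithmic ratios, obtaining smallest eigenvalues exponentially small in $\sqrt N$. In time series analysis, Chan and Tong (2010) showed that errors in reconstructing the input of a nonlinear moving average generically shrink or grow geometrically. Symmetry places our averaging filters exactly on the boundary between those cases.

Several ideas in the proof of Theorem 2 are borrowed. Integration by parts along the field $v$ is the method of Malliavin (1978); see Kosov and Zhukova (2026) for recent work on the regularity of polynomial images. The passage from a finite dimensional space of word functions to a matrix product goes back to Schützenberger (1961). Inequalities like Eq. (14) appear in Feng (2009), and the reduction of growth rates to diagonal blocks appears in Furstenberg and Kifer (1983). Alexander (1993) combined concentration with approximate superadditivity to obtain rates in first passage percolation.

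### 5.2 What survives?

BNT state their invariance for continuous, finite dimensional signals, with no condition on an inverse. Some condition is clearly intended, since a filter can discard everything. Theorems 1 and 3 show that losslessness does not suffice. They do not contradict a version of the claim in which the inverse must also have a finite window.

Precision matters as well. If the input takes values in a finite alphabet $\mathcal A$, the past outputs involve only $r$ of the future inputs, and data processing gives $I_y(N)\le I_x(N)+r\ln|\mathcal A|$. For any input, the information between $N$ outputs and a future that starts after a gap of $r$ samples is at most $I_x(N+r)$. The information created by a filter thus passes entirely through the few inputs shared by past and future. It diverges because longer observations resolve those few numbers ever more finely. The learning problems of BNT behave differently, since their predictive information survives any gap.

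## 6 Discussion

Suppose that a regular learning problem, with predictive information of order $N^\nu$, is observed through an unknown nondegenerate polynomial filter. The observed exponent is at most $\max(\nu,\frac12)$, and the value $\frac12$ cannot be reduced. Under these assumptions, growth faster than $\sqrt N$ is evidence about the source. Growth like $\sqrt N$ is not, since it can arise from white noise and a lossless instrument.

Two questions remain. First, Lemma 2 bounds the effect of folding in only one direction, and we have not shown that $I_y(N)/\sqrt N$ converges for every nondegenerate polynomial filter of regular white noise. Second, we have seen bounded, logarithmic and square root growth among such filters, which are examples of the three classes of BNT. We do not know whether any other order of growth can occur.
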